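# LanPaint Revisited: A Short Proof of Asymptotically Exact Conditional Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

LanPaint inpaints with a Langevin dynamics whose drift omits one term of the target's score. Its main theorem states that at noise level $\sigma$ this omission changes the limiting law by $\mathcal O(\sigma)$, so that the sampler is exact at zero noise. The original argument expands a Fokker–Planck evolution by Dyson's formula and estimates the remainder. We give a short proof in total variation from one application of Itô's formula and two elementary inequalities. The proof uses no evolution equation for densities, and it establishes convergence of the dynamics instead of assuming it. It also covers correlated Gaussian data, for which the uniform bound needed by the original argument fails. A Gaussian computation shows that the rate is sharp.

## 1 Introduction

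A diffusion model provides the scores of a noised joint density $p_t(x,y)$, whereas inpainting requires a sample of $p_0(x\mid y_o)$ for an observed $y_o$. LanPaint (Zheng, Lan and Wang, 2025) connects the two through a target $\pi_t$ that reduces to this conditional law at $t=0$. One term in the score of $\pi_t$ is unavailable, and the *Bidirectional Guided (BiG) score* leaves it out. This raises a question:

> *Why does the law converge to the right limit when the error in the drift does not tend to zero?*

Theorem 4.1 of Zheng et al. asserts that it does, with error $\mathcal O(\sqrt{1-\bar\alpha_t})$. Two kinds of argument are available: (1) their Dyson expansion, which needs a rescaled version of the omitted term to stay bounded as $t\to0$; and (2) general perturbation bounds for stationary laws. Both give an error proportional to the omitted term. For a correlated Gaussian, that term has order one.

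In this work we prove the theorem from two ingredients. (1) A *transfer lemma* turns an inequality for $\pi_t$ into a bound on time averages of any perturbed Langevin process. In the regime of the original proof, one application gives the rate. (2) A *split into conditional and marginal parts* gives the same rate when the omitted term has order one. Beyond textbook stochastic calculus and elliptic theory, the proof quotes only the Brascamp–Lieb inequality and Doob's ergodic theorem.

The printed theorem names no norm, and its hypotheses appear informally in its appendix. Section 4.2 makes them precise, and Section 5.1 shows that the statement fails in total variation if nothing is assumed uniformly in $t$ about the omitted term.

## 2 Related Works

### 2.1 Langevin Methods for Inpainting

LanPaint builds on RePaint (Lugmayr et al., 2022) and its Langevin interpretation (Cornwall et al., 2024). Zhao et al. (2026) prove total variation convergence of a corrected RePaint chain, and Aghapour et al. (2026) analyze a projected Langevin initialization. These results concern other samplers. We know of no proof for the BiG dynamics other than the original one.

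### 2.2 Perturbation of Stationary Laws

**Fisher information.** Distances between stationary laws can be bounded by the mean square difference of the drifts (Bogachev et al., 2014). The shortest route we know combines a Fisher information bound (see Wainwright, 2025, Lemma 9) with the transportation–information inequality of Guillin et al. (2009). It gives the estimate in our case (A), once a stationary density is known to exist and an integration by parts is justified. In case (B) it gives only $\mathcal O(1)$.

**Time averages.** The closest result to our transfer lemma is Corollary 1 of Birrell and Rey-Bellet (2020), and we claim no novelty for the lemma's statement. Their derivation uses path-space entropy, the Gibbs variational principle and Feynman–Kac semigroups. We instead build a positive supersolution by the Lax–Milgram theorem, as Cattiaux and Guillin (2017) do for Lyapunov functions, and take its logarithm, as in Fleming (1978). Lemma A.2 consists of a dual form of the inequality of Guillin et al., with a cruder constant, and the classical uncertainty inequality.

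**Coarse-graining.** Comparing a slow coordinate with the Langevin dynamics of its marginal is an idea of Legoll and Lelièvre (2010). Hartmann et al. (2020) extend it to non-reversible diffusions. We use it in case (B).

## 3 Background

### 3.1 Langevin Dynamics

Let $\mu$ be a smooth positive probability density, and let $\|\cdot\|$ denote the $L^2(\mu)$ norm. The Langevin dynamics of $\mu$ has generator $L=\Delta+\nabla\log\mu\cdot\nabla$. Let $H^1(\mu)$ be the completion of $C_c^\infty$ under $\|f\|^2+\|\nabla f\|^2$. It contains the constants and is stable under composition with Lipschitz functions. We say that $\mu$ has *gap* $\gamma$ if
$$\operatorname{Var}_\mu f\le\gamma^{-1}\|\nabla f\|^2\qquad\text{for all } f\in H^1(\mu).$$

We use two classical results.

- **Brascamp–Lieb (1976).** If $-\nabla^2\log\mu\succeq\beta I$ with $\beta>0$, then $\mu$ has gap $\beta$.
- **Doob** (see Kulik and Scheutzow, 2015). Suppose a stochastically continuous Markov semigroup on $\mathbb R^n$ has an invariant probability, and its transition laws at some positive time are mutually equivalent. Then every initial law converges to that probability in total variation.

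We write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. For a process $F_\tau$, we write
$$\langle F\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E F_\tau\,d\tau .$$

### 3.2 Diffusion Models

Let $z=(x,y)$ with $y\in\mathbb R^m$. Put $\bar\alpha_t=e^{-t}$, $a=\sqrt{\bar\alpha_t}$ and $\sigma=\sqrt{1-\bar\alpha_t}$. Then $p_t$ is the density of $az_0+\sigma\xi$, where $z_0\sim p_0$ and $\xi$ is an independent standard Gaussian. Its score is
$$s=(s_x,s_y)=\nabla\log p_t=-\mathbb E[\xi\mid z]/\sigma .$$

For fixed $t>0$ the score is smooth and grows at most linearly. Indeed, Jensen's inequality gives $e^{\sigma^2|s|^2/2}\le\mathbb E[e^{|\xi|^2/2}\mid z]=C/p_t(z)$, and $p_t(z)\ge ce^{-C|z|^2}$.

### 3.3 Inpainting as Partial Conditional Sampling

Fix $\lambda>-1$ and put $\kappa=1+\lambda$. The LanPaint target is
$$\pi_t(x,y)=\frac1Z\,p_t(x\mid y)\,\frac{p_t(y\mid y_o)^{1+\lambda}}{p_t(y)^\lambda}\;\propto\;\frac{p_t(x,y)}{p_t(y)^{\kappa}}\;e^{-\kappa|y-ay_o|^2/2\sigma^2}. \tag{1}$$

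To give $p_0(x\mid y_o)$ a meaning at the single point $y_o$, we call $y_o$ *regular* if $p_0$ has a density, the map $y\mapsto p_0(\cdot,y)\in L^1(dx)$ is continuous at $y_o$, and $p_0(y_o)>0$.

## 4 Methodology

### 4.1 The BiG Score as a Perturbed Drift

For fixed $t$, the BiG dynamics is
$$dX=s_x\,d\tau+\sqrt2\,dW^x,\qquad dY=\Big[\kappa\,\frac{ay_o-Y}{\sigma^2}-\lambda s_y\Big]d\tau+\sqrt2\,dW^y. \tag{2}$$
Its drift is smooth with linear growth. Hence the process does not explode, its semigroup preserves bounded continuous functions, and its transition laws are equivalent to Lebesgue measure.

Differentiating (1) shows that the drift in (2) equals
$$\nabla\log\pi_t+e,\qquad e=(0,-\kappa h),\qquad h=\nabla_y\log p_t(x\mid y). \tag{3}$$

We measure the omitted term by $\delta_t=\langle|e(X,Y)|^2\rangle^{1/2}$, along any one run with a bounded initial state. Boundedness is no restriction: conditioning the initial state on a ball of probability at least $1/2$ at most doubles $\delta_t^2$.

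### 4.2 Asymptotic Exactness

**Assumption 4.1.** For small $t$, $\pi_t$ is a probability density with a gap $\gamma>0$ independent of $t$, and one of the following holds:

- **(A)** $\delta_t=\mathcal O(\sigma)$.
- **(B)** $\delta_t=\mathcal O(1)$, and $|s(x,y)-s(x,y')|\le K|y-y'|$ with $K$ independent of $t$.

Case (A) is the setting of Zheng et al. They assume a spectral gap and a bound on a flux $S$, which is a rescaled $h$ times the density of the process. Their $\mathcal O(\sigma)$ conclusion needs both constants to be uniform in $t$. Their use of the gap needs $S$ to be bounded in a weighted $L^2$ norm, although they state the bound pointwise. Appendix B derives the theorem from their assumption for both natural choices of weight.

Case (B) allows the omitted term to be larger by a factor $1/\sigma$. This is the case needed for their Gaussian benchmark.

**Theorem 4.2 (Asymptotic exactness).** *Let $\lambda>-1$ and suppose Assumption 4.1 holds. For all small $t$, the law of (2) converges in total variation as $\tau\to\infty$, from every initial law, to a probability $\rho_t$ with*
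$$\mathrm{TV}(\rho_t,\pi_t)\le D_t=\mathcal O\big(\sqrt{1-\bar\alpha_t}\big).$$
*Here, with $\beta=\kappa/\sigma^2-(1+\kappa)K$,*
$$D_t=\frac{\delta_t}{\sqrt\gamma}\ \text{ in case (A)},\qquad D_t=\frac{\delta_t}{\sqrt\beta}+\frac K{\sqrt\gamma}\Big(\sqrt{\frac{8m}\beta}+\frac{\delta_t}\beta\Big)\ \text{ in case (B)}.$$
*Consequently, if $y_o$ is regular, the $x$-marginal of $\rho_t$ converges in total variation to $p_0(\cdot\mid y_o)$ as $t\to0$.* (Proof in Appendix A.)

The two terms in case (B) answer the question of the introduction. The omitted force acts only on $y$, which is confined to a window of width $\sigma$, so it changes the law of $y$ by $\mathcal O(\sigma)$. The drift of $x$ varies by only $\mathcal O(\sigma)$ across that window.

## 5 Examples

The proof of Theorem 4.2 does not depend on this section.

### 5.1 Conditional Gaussian: Sharpness of the Rate

Let $p_0$ be a centered Gaussian on $\mathbb R^2$ with unit variances and correlation $r\in(0,1]$, and let $y_o=0$. Put
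$$c=a^2r,\qquad \omega=1-c^2,\qquad k=\kappa/\sigma^2-\lambda\ge1,\qquad v=x-cy.$$
Under $\pi_t$, the variables $v$ and $y$ are independent centered Gaussians with variances $\omega$ and $1/k$. The covariance of $(x,y)$ has trace at most $2$, so $\pi_t$ has gap $1/2$.

Here $h=cv/\omega$, and the drift of (2) is $(-v/\omega,\,-ky-\lambda cv/\omega)$. Its matrix has determinant $k/\omega>0$ and trace $-J$, where $J=k+(1-\lambda c^2)/\omega$ is positive for small $t$. So $\rho_t$ exists and is a centered Gaussian. Stationarity of the means of $x^2$, $y^2$ and $xy$ gives
$$\mathbb E[vy]=-\frac{\kappa c}J,\qquad \mathbb E[v^2]=\omega+\frac{\kappa c^2}J,\qquad \mathbb E[y^2]=\frac1k\Big(1+\frac{\lambda\kappa c^2}{\omega J}\Big).$$

Let $\varrho$ be the correlation of $v$ and $y$ under $\rho_t$. The Gaussian orthant formula, applied to the event $\{vy>0\}$, gives $\mathrm{TV}(\rho_t,\pi_t)\ge|\varrho|/4$.

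**If $r<1$,** then $|\varrho|\sim r\sigma\sqrt{\kappa/(1-r^2)}$ and $\delta_t\to\kappa r/\sqrt{1-r^2}$. Thus (B) holds, (A) fails, and the order $\sigma$ cannot be improved.

**If $r=1$,** then $\omega\sim2\sigma^2$ and $J\sim(\kappa+2)/(2\sigma^2)$, so
$$\varrho^2\to\frac{\kappa^3}{(\kappa+1)(\kappa^2+2)}>0.$$
The error does not vanish, although the dynamics converges, the gap is uniform, and $h\rho_t$ is bounded and decays at infinity for each $t$. So a hypothesis on $h$ that is uniform in $t$ cannot be omitted.

### 5.2 Mixture of Gaussians: Verifying the Assumption

Let $p_0$ be the law of $M+G$, where $M$ is bounded and $G$ is an independent nondegenerate Gaussian. Both $\log p_t(z)$ and $\log p_t(y)$ are a negative definite quadratic plus the log-Laplace transform of a measure with bounded support. The latter has gradient and Hessian bounded uniformly in $t$. Hence $K$ exists and $|h|\le C(1+|z|)$.

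By (1), $-\log\pi_t$ is a uniformly convex quadratic plus a uniformly Lipschitz function. Such a density has a gap depending only on these two constants and the dimension (Miclo's lemma; Bardet et al., 2018, Lemma 2.1).

Finally, put $\tilde y=y-ay_o$ and $\tilde z=(x,\tilde y)$. For small $\sigma$, the drift $b$ of (2) satisfies
$$\tilde z\cdot b\le-c|x|^2-\kappa|\tilde y|^2/\sigma^2+C\big(|x||\tilde y|+|\tilde y|^2+|\tilde z|\big)\le C'-c'|\tilde z|^2,$$
with positive constants independent of $t$. Itô's formula gives $\langle|\tilde z|^2\rangle=\mathcal O(1)$, and so $\delta_t=\mathcal O(1)$. Theorem 4.2 therefore holds for all such mixtures, all $y_o$ and all $\lambda>-1$, with no further hypothesis.

## Limitation and Future Work

Like the original theorem, Theorem 4.2 concerns exact scores and continuous Langevin time. Its constants depend on the gap, which can be very small for multimodal data. For data on a lower-dimensional set, the joint total variation statement can fail (Section 5.1). We do not determine when the $x$-marginal remains exact for such data.

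## Appendix A: Limiting Distribution of the BiG Dynamics

### A.1 The Transfer Lemma

Let $\mu$ be a smooth positive probability density. Call $V$ *admissible for $\mu$* if it is smooth, bounded below, and
$$\int Vf^2\,d\mu\le\|\nabla f\|^2\qquad\text{for all }f\in C_c^\infty .$$
By Fatou's lemma, the inequality extends to $H^1(\mu)$.

**Lemma A.1.** *Let $dZ=(\nabla\log\mu(Z)+e_\tau)\,d\tau+\sqrt2\,dW$ for all $\tau\ge0$, where $Z_0$ is bounded, $e$ is progressively measurable, and $\langle|e|^2\rangle\le\delta^2$. If $V$ is admissible for $\mu$, then $\langle V(Z)\rangle\le\delta^2/4$.*

*Proof.* Choose $C\ge0$ with $V\ge-C$. For $0<\eta<1$, put $V_\eta=(1-\eta)V-\eta\ge-C-1$ and
$$Q(f,g)=\int(\nabla f\cdot\nabla g-V_\eta fg)\,d\mu .$$
Admissibility and $|V|\le V+2C$ show that $Q$ is bounded on $H^1(\mu)$. Admissibility also gives $Q(f,f)\ge\eta(\|f\|^2+\|\nabla f\|^2)$.

By Lax–Milgram, there is $w\in H^1(\mu)$ with $Q(w,g)=(C+1)\int g\,d\mu$ for all $g$. By interior elliptic regularity, $w$ is smooth and
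$$-Lw-V_\eta w=C+1 .$$
For $g=(1-w)^+$ we have
$$-Q(g,g)=Q(w-1,g)=\int(C+1+V_\eta)\,g\,d\mu\ge0,$$
so $g=0$. Thus $u=\log w$ is smooth and nonnegative, and
$$Lu+e\cdot\nabla u\le-V_\eta-|\nabla u|^2+e\cdot\nabla u\le-V_\eta+|e|^2/4. \tag{4}$$

Apply Itô's formula to $u(Z)$, stopped on leaving a large ball, and use $u\ge0$. Since $V_\eta$ is bounded below, Fatou's lemma lets the ball grow to the whole space:
$$\mathbb E\int_0^TV_\eta(Z_\tau)\,d\tau\le\mathbb Eu(Z_0)+\frac14\,\mathbb E\int_0^T|e_\tau|^2\,d\tau .$$
Divide by $T$, let $T\to\infty$, and then let $\eta\to0$. ∎

In particular, if $\theta\psi-\theta^2/c$ is admissible for every $\theta>0$, then
$$\langle\psi(Z)\rangle\le\inf_{\theta>0}\Big(\frac\theta c+\frac{\delta^2}{4\theta}\Big)=\frac\delta{\sqrt c}. \tag{5}$$

### A.2 Two Admissible Functions

**Lemma A.2.**

1. *If $\mu$ has gap $c$ and $\varphi$ is smooth with values in $[0,1]$, then $\theta(\mu(\varphi)-\varphi)-\theta^2/c$ is admissible for every $\theta>0$.*
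2. *If $-\nabla^2\log\mu\succeq\beta I$ on $\mathbb R^m$ with $\beta>0$, and $y^*$ is the mode of $\mu$, then $\beta^2|y-y^*|^2/4-\beta m/2$ is admissible. In particular, $\int|y-y^*|^2d\mu\le2m/\beta$.*

*Proof.* (1) The function $\psi=\mu(\varphi)-\varphi$ has mean zero and satisfies $|\psi|\le1$. Hence
$$\theta\int\psi f^2d\mu=\theta\int\psi\,\big(f-\mu(f)\big)\big(f+\mu(f)\big)\,d\mu\le\frac{2\theta}{\sqrt c}\|\nabla f\|\,\|f\|\le\|\nabla f\|^2+\frac{\theta^2}c\|f\|^2 .$$

(2) Put $v=y-y^*$, so that $-v\cdot\nabla\log\mu\ge\beta|v|^2$. Integration by parts gives $\int v\cdot\nabla(f^2)\,d\mu\ge\int(\beta|v|^2-m)f^2d\mu$. Therefore
$$0\le\Big\|\nabla f-\frac\beta2vf\Big\|^2\le\|\nabla f\|^2-\int\Big(\frac{\beta^2}4|v|^2-\frac{\beta m}2\Big)f^2\,d\mu .$$
The last assertion is the case $f=1$. ∎

### A.3 Comparison with the Target

Fix a small $t$ and drop it from $\pi_t$, $\delta_t$ and $D_t$. We show that
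$$\big\langle\pi(\varphi)-\varphi(X,Y)\big\rangle\le D\qquad\text{for all }\varphi\in C_c^\infty\text{ with }0\le\varphi\le1. \tag{6}$$

**Case (A).** By (3), this is (5) with Lemma A.2(1) and $\mu=\pi$.

**Case (B).** We have $-KI\preceq\nabla_ys_y\preceq KI$. So $p_t(x,y)e^{K|y|^2/2}$ is log-convex in $y$, and by Hölder's inequality so is its integral over $x$. Thus $\nabla^2\log p_t(y)\succeq-KI$, and (1) gives
$$-\nabla_y^2\log\pi\succeq\big(\kappa/\sigma^2-K-\kappa K\big)I=\beta I .$$
For small $t$ we have $\beta>0$. Each $\pi(\cdot\mid x)$ then has gap $\beta$, and its mode $y^*(x)$ is smooth by the implicit function theorem.

Let $\bar\varphi(x)=\int\varphi(x,y)\,\pi(y\mid x)\,dy$, and let $\bar\pi$ be the $x$-marginal of $\pi$. This marginal is a mixture of the Gaussian convolutions $p_t(\cdot\mid y)$. It is therefore smooth and positive, $\bar\varphi$ is smooth, and differentiation under the integral gives
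$$\nabla\log\bar\pi(x)=\int s_x(x,y')\,\pi(y'\mid x)\,dy'. \tag{7}$$

*The conditional part.* Apply Lemma A.2 to each $\pi(\cdot\mid x)$ and integrate over $x$. This shows that
$$\theta(\bar\varphi-\varphi)-\theta^2/\beta\qquad\text{and}\qquad\beta^2|y-y^*(x)|^2/4-\beta m/2$$
are admissible for $\pi$. By (5) and Lemma A.1,
$$\big\langle\bar\varphi(X)-\varphi(X,Y)\big\rangle\le\frac\delta{\sqrt\beta},\qquad\big\langle|Y-y^*(X)|^2\big\rangle\le\frac{2m}\beta+\frac{\delta^2}{\beta^2}. \tag{8}$$

*The marginal part.* The process $X$ is a Langevin process for $\bar\pi$ with drift error $e'=s_x(X,Y)-\nabla\log\bar\pi(X)$. By (7) and Lemma A.2(2),
$$|e'|\le K\int|Y-y'|\,\pi(y'\mid X)\,dy'\le K\Big(|Y-y^*(X)|+\sqrt{2m/\beta}\Big).$$
So (8) and Minkowski's inequality give $\langle|e'|^2\rangle^{1/2}\le K(\sqrt{8m/\beta}+\delta/\beta)$.

Restricting the gap inequality of $\pi$ to functions of $x$ shows that $\bar\pi$ has gap $\gamma$. Also $\bar\pi(\bar\varphi)=\pi(\varphi)$. Lemma A.2(1) and (5), applied to $X$, therefore give
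$$\big\langle\pi(\varphi)-\bar\varphi(X)\big\rangle\le\frac K{\sqrt\gamma}\Big(\sqrt{\frac{8m}\beta}+\frac\delta\beta\Big).$$
Adding the first inequality of (8) proves (6).

### A.4 Convergence of the Dynamics

We use the Krylov–Bogolyubov argument. For small $t$ we have $D<1$, so some $\varphi$ in (6) has $\pi(\varphi)>D$. By (6), the time-averaged laws $\nu_T$ then have a nonzero vague limit $\nu$ along some sequence $T\to\infty$.

Let $P_\tau$ be the semigroup of (2). For $0\le f\in C_c$, along this sequence,
$$\nu(P_\tau f)\le\liminf\nu_T(P_\tau f)=\nu(f),$$
because $P_\tau f$ is continuous and nonnegative, and $|\nu_T(P_\tau f-f)|\le2\tau\sup f/T$. Thus $\nu P_\tau\le\nu$. The two measures have the same finite mass, so they are equal.

Normalize $\nu$ to a probability $\rho_t$. By Doob's theorem, every initial law converges to $\rho_t$ in total variation. Now (6) reads $\pi(\varphi)-\rho_t(\varphi)\le D$. Taking the supremum over $\varphi$ gives $\mathrm{TV}(\rho_t,\pi_t)\le D_t$.

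### A.5 Conclusion: Exactness at $t=0$

It remains to show that $\bar\pi_t\to p_0(\cdot\mid y_o)$ in $L^1$ when $y_o$ is regular. Put $F_t(v)=p_t(\cdot,ay_o+\sigma v)\in L^1(dx)$ and $q_t(v)=\|F_t(v)\|_{L^1}$. By (1),
$$\bar\pi_t=\frac{\int(F_t/q_t)\,q_t^{-\lambda}e^{-\kappa|v|^2/2}\,dv}{\int q_t^{-\lambda}e^{-\kappa|v|^2/2}\,dv}. \tag{9}$$

Let $\mathcal N$ be the standard Gaussian density on $\mathbb R^m$. Let $N_t$ be the forward noising operator in $x$, a contraction of $L^1$ that tends strongly to the identity. Then
$$F_t(v)=N_t\int p_0(\cdot,y')\,\sigma^{-m}\mathcal N(v-v')\,dy',\qquad v'=a(y'-y_o)/\sigma .$$

Fix $r>0$. On $|y'-y_o|<r$, the mass of the kernel tends to $1$. Outside this ball, the kernel is at most
$$(ar)^{-m}\sup_{|v'|\ge ar/\sigma}|v'|^m\mathcal N(v-v').$$
This tends to $0$ for fixed $v$, and it is at most $C_r(1+|v|)^m$. Hence $F_t(v)\to p_0(\cdot,y_o)$ in $L^1$, and $q_t(v)\to p_0(y_o)>0$.

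Since $p_0(y)$ is bounded above and away from zero near $y_o$, we also get, for small $t$,
$$ce^{-|v|^2/2}\le q_t(v)\le C(1+|v|)^m .$$
For the lower bound, integrate over the half-ball $|v'|\le1$, $v\cdot v'\ge0$.

The weight $q_t^{-\lambda}e^{-\kappa|v|^2/2}$ is thus at most $Ce^{-|v|^2/2}$ if $\lambda\ge0$, and at most $C(1+|v|)^me^{-\kappa|v|^2/2}$ if $-1<\lambda<0$. Dominated convergence in (9) completes the proof of Theorem 4.2. ∎

## Appendix B: The Boundedness Assumption of the Original Proof

Let $\rho_{t,\tau}$ be the density of (2) at time $\tau$. Zheng et al. assume a bound, for all $\tau$, on
$$S=\frac{h\,\rho_{t,\tau}}{R_t},\qquad R_t=\frac{\mathbb E_{p_t}|h|}{\mathbb E_{p_t}|y-ay_o|/\sigma^2}.$$

First, $R_t=\mathcal O(\sigma)$. Since $h=s_y-\mathbb E_{p_t}[s_y\mid y]$, we have $\mathbb E_{p_t}|h|^2\le\mathbb E_{p_t}|s_y|^2\le m/\sigma^2$. Jensen's inequality gives $\mathbb E_{p_t}|y-ay_o|\ge a\,\mathbb E_{p_0}|y-y_o|$. If the last expectation vanishes, then $h=0$ and (A) is trivial.

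**The weight $1/\rho_{t,\tau}$.** If $\int|S|^2/\rho_{t,\tau}\le B^2$ uniformly, then $\delta_t\le\kappa BR_t=\mathcal O(\sigma)$. This is case (A).

**The weight $1/\pi_t$.** Suppose instead that $\int|S|^2/\pi_t\le B^2$ uniformly. In the proof of Lemma A.1, take $\mu=\pi_t$ and $V=\theta\psi-\theta^2/\gamma$, where $\psi=\pi_t(\varphi)-\varphi$. The inequality $Q(w,1/w)\ge0$ gives
$$\|\nabla u\|^2\le-\pi_t(V_\eta)\le\theta^2/\gamma+\eta .$$
By Cauchy–Schwarz, $\mathbb E[|e||\nabla u|]\le\kappa BR_t\|\nabla u\|$. Use $|e||\nabla u|$ in place of $|e|^2/4$ in (4), and let $\eta\to0$:
$$\theta\langle\psi\rangle-\theta^2/\gamma\le\kappa BR_t\,\theta/\sqrt\gamma .$$
Dividing by $\theta$ and letting $\theta\to0$ gives (6) with $D=\kappa BR_t/\sqrt\gamma=\mathcal O(\sigma)$. Sections A.4 and A.5 then apply unchanged.
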